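# ON THE NUMBER OF STEPS OF DESCENT ON THE MODULUS SURFACE OF A POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge 13$ there are a polynomial $P$ of degree $n$ and an initial point from which at least $n/2-6$ rectilinear steps are needed to halve $|P|$, if $|P|$ may nowhere along the steps exceed its initial value. This is sharp to within a factor $O(\ln n)$. We give a line-search descent algorithm which, for every polynomial of degree $n\ge2$ and every initial point, reduces $|P|$ by an absolute factor in all but $O(n\ln n)$ of its cycles.

**1.** We ask for how long saddle points can delay descent for the functional

$$\Phi(x,y)=|P(x+iy)|^2, \tag{1}$$

where $P$ is a complex polynomial of degree $n\ge2$. A path issuing from a point $z_0$ will be called:

1°. *admissible*, if $|P(z)|\le|P(z_0)|$ at all of its points;

2°. *descending*, if $|P(z)|$ decreases along it.

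Descending paths are admissible. Any method that moves along rays of descent, and stops on each no later than the first local minimum of $|P|$, traces a descending polygonal line.

We construct polynomials and initial points for which an admissible polygonal line needs at least $n/2-6$ links to reduce $|P|$ by any fraction prescribed in advance (Theorem 1). The directions and lengths of the links are unrestricted, and may be chosen with full knowledge of the roots.

We also construct an algorithm $\mathfrak A$ that adds at most two descending links per cycle. For every $P$ and $z_0$, after $k$ cycles it gives

$$|P(z_k)|\le q^{\,k-Cn\ln n}\,|P(z_0)|, \tag{2}$$

with absolute constants $q<1$ and $C$. Thus, for descent along polygonal lines, the unavoidable delay before geometric convergence lies between $n/2-6$ and $O(n\ln n)$ steps. We do not know whether the logarithm can be removed.

**2.** Continuing work of Voevodin $^{(2)}$, Glazman $^{(1)}$ constructed a relaxation algorithm $\mathfrak R_2$ for (1). For a polynomial without multiple roots it converges geometrically from every initial point. It uses infinite control sequences, and derivatives up to order $r+1$, where $r$ is the largest multiplicity of a root of $P'$. Neither the ratio of the progression nor the time spent near saddle points is estimated in $^{(1)}$.

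Later analyses give bounds that depend on the data. For Kalantari's method $^{(3)}$ the number of steps is unbounded over initial points already when $P=z^2-1$. The path-lifting bound of Kim, Martens and Sutherland $^{(4)}$ involves the positions of the critical values. Rates depending on $n$ alone are known for steps of Kneser's type $^{(5)}$, which use all the derivatives and control $|P|$ only at the end of the step.

The closest lower bound known to us is Beauzamy's $^{(6)}$. From degree 5 on, it can happen that no segment joining $z_0$ to a root is admissible, so that two links are needed. The papers $^{(7,8)}$ estimate the Euclidean length of paths in sublevel sets of $|P|$. Counting the links of a descent path was used by Jarre $^{(9)}$ for a polynomial in many real variables.

Our upper bound charges steps to the integral of a density, in the manner of the continuous amortization of Burr, Krahmer and Yap $^{(10)}$. The special step along a direction of negative curvature is taken from $^{(1)}$. The general idea of a long step along a ravine goes back to Gelfand and Tsetlin.

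**3.** We count links and line searches, not arithmetic operations, and we make no attempt to obtain good values of $q$ and $C$.

The relaxation test in $^{(1)}$ examines only the end of a step. For $\mathfrak R_2$, Theorem 1 therefore gives an alternative: however the control sequences are tuned, the algorithm either passes over ground higher than its starting point or suffers a delay linear in $n$. A restriction such as 1° is needed in any bound that allows knowledge of the roots, since one could otherwise step straight to a root. In Sec. 10 we show that even a fixed relative tolerance in 1° reduces the required number of links to $O(\ln n)$.

No estimate like (2), in terms of the degree alone, holds for descent on general real polynomials of the class $S$ of $^{(1)}$. For the familiar function $\Phi=x^2+M(y-x^2)^2$, a segment contained in $\{\Phi\le1\}$ has horizontal extent at most $3M^{-1/4}$. The number of links needed to halve $\Phi$ from $(1,1)$ therefore tends to infinity with $M$.

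**4.** We first describe the example. Let $n\ge13$, $m=\lfloor (n-11)/2\rfloor$ and $l=n-2m\in\{11,12\}$. For small $\tau>0$ put

$$t_j=\tau^{2(m-j)+1}\quad(0\le j\le m),\qquad \zeta_j=\tau t_j\,e^{(-1)^{j+1}i\pi/4}\quad(1\le j\le m),$$

$$P_0=1-Q,\qquad Q(z)=z^l\prod_{j=1}^m|\zeta_j|^2\Bigl(1-\frac z{\zeta_j}\Bigr)^2. \tag{3}$$

A valley of $|P_0|$ leaves the origin along the positive axis. The points $\zeta_j$ deflect it alternately to the two sides.

**Theorem 1.** *Let $n\ge13$ and $0<\eta<1$. If $\tau$ is small enough, then every pair $(P,z_0)$ with $\deg P=n$ in some neighborhood of $(P_0,t_0/2)$ has the following property. An admissible polygonal line from $z_0$ to a point where $|P|\le(1-\eta)|P(z_0)|$ has at least $m\ge n/2-6$ links. More generally, an admissible path to such a point, composed of arcs parametrized by polynomials of degree at most $D$, has at least $m/(2D-1)$ arcs.*

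Since these pairs form an open set, they include polynomials for which all roots of $P$ and $P'$ are simple. The delay thus occurs even when every saddle point of (1) is nondegenerate.

**5.** We turn to the algorithm. To *descend* in a given direction will mean to follow the ray for as long as $|P|$ decreases; the distance covered may be zero. At a point $z=z_k$ with $P(z)P'(z)\ne0$, a cycle of $\mathfrak A$ is as follows.

1) *Gradient step.* Descend from $z$ in the direction $-P(z)/P'(z)$. This is the first trial path.

2) *Special step.* If $P''(z)\ne0$, choose $u$ with $|u|=1$ so that $u^2P''(z)/P(z)$ is negative and $\operatorname{Re}\,(uP'(z)/P(z))\le0$. Descend from $z$ in the direction $u$, but through a distance of at most $2|P'(z)/P''(z)|$. Call the endpoint $z'$.

3) *Ravine step.* If $P'(z')P''(z')\neq0$, descend from $z'$ in the direction $P'(z')/P''(z')$. Steps 2) and 3), insofar as they are defined, form the second trial path.

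4) Let $\Delta(z)$ be the larger of the total decreases of $|P|$ along the trial paths. Take for $z_{k+1}$ any point on these paths with $|P(z_{k+1})|\le|P(z)|-\Delta(z)/2$.

If $P(z)=0$, the algorithm stops. If $P'(z)=0\ne P(z)$, the cycle consists of any descending segment of positive length. The first nonvanishing derivative supplies one, and this case occurs at most $n-1$ times. In all other cases the directions depend only on $P,P',P''$, whatever the multiplicities of the saddle points. No control sequence is used.

**Theorem 2.** *There are absolute constants $q<1$ and $C$ such that, for every polynomial $P$ of degree $n\ge2$ and every $z_0$, the inequality $|P(z_{k+1})|\le q|P(z_k)|$ fails in at most $Cn\ln n$ cycles of $\mathfrak A$. In particular (2) holds, and the sequence $z_k$ reaches a root of $P$ or converges to one. Multiple roots of $P$ and $P'$ are allowed.*

**6.** We prove Theorem 1. In this section $o(1)$ refers to $\tau\to0$ with $n$ fixed.

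In the sector $z=re^{i\theta}$, $r>0$, $|\theta|\le\pi/6$, a continuous argument of $Q$ is

$$\Psi(z)=l\theta+2\sum_{j=1}^m a_j(z),\qquad a_j(z)=\operatorname{Arg}(1-z/\zeta_j).$$

As $r$ goes from $0$ to $\infty$, the term $a_j$ moves monotonically from $0$ to $\theta+(-1)^{j+1}3\pi/4$. It is within $o(1)$ of the first limit for $r\le\tau|\zeta_j|$, and of the second for $r\ge|\zeta_j|/\tau$. For each $r$, at most one index satisfies neither condition. Hence $\sum a_j$ lies, up to $o(1)$, between two consecutive numbers

$$S_j=j\theta+\tfrac{3\pi}4e_j\qquad(0\le j\le m),$$

where $e_j=1$ for odd $j$ and $e_j=0$ for even $j$.

For $\theta=\pi/6$ all $S_j\ge0$, and for $\theta=-\pi/6$ all $S_j\le7\pi/12$. On the two sides of the sector we thus have, respectively,

$$\Psi\ge\tfrac{11\pi}6-o(1),\qquad \Psi\le-\tfrac{2\pi}3+o(1). \tag{4}$$

On the arc $r=t_j$,

$$\Psi=(l+2j)\theta+\tfrac{3\pi}2e_j+o(1). \tag{5}$$

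At the point $t_0/2$ we have $\Psi=o(1)$ and $0<|Q|=o(1)$, so $|P_0|<1$ there. Let $U$ be the component of $\{|P_0|<1\}$ containing this point. On $U$ we have $\operatorname{Re}Q>0$. Along a path in $U$ starting at $t_0/2$, the function $\Psi$ therefore cannot reach $\pm\pi/2$, and by (4) the path cannot reach a side of the sector. So $U$ lies inside the sector, and $|\Psi|<\pi/2$ on $U$.

Consider a path in $U$ from the disc $|z|<t_0$ to the circle $|z|=t_m=\tau$. It first meets the circles $|z|=t_j$ in the order $j=0,\dots,m$, at points with arguments $\theta_j$. By (5),

$$(l+2j)\theta_j>-\tfrac\pi2-o(1)\quad(j\text{ even}),\qquad (l+2j)\theta_j<-\pi+o(1)\quad(j\text{ odd}).$$

The ratio of neighboring coefficients $l+2j$ is at most $13/11$. For small $\tau$ it follows that

$$\theta_0>\theta_1<\theta_2>\theta_3<\cdots .$$

The path therefore cannot be divided into fewer than $m$ parts on which $\arg z$ is monotone.

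On a polynomial arc $z(t)$ of degree at most $D$, the derivative of $\arg z$ has the sign of $\operatorname{Im}(\dot z\bar z)$. This is a real polynomial of degree at most $2D-2$, because the leading coefficient of $\dot z\bar z$ is real. Each arc thus splits into at most $2D-1$ monotone parts, and at least $m/(2D-1)$ arcs are needed.

Fix $\tau$ so small that also $(2\tau)^n<\eta$. By (3), $|P_0|>1-\eta$ for $|z|\le\tau$. For $(P,z_0)$ close enough to $(P_0,t_0/2)$ we still have $|P|>1-\eta$ on this disc, as well as $|P(z_0)|<1$, $z_0\in U$ and $|z_0|<t_0$. Moreover

$$\{|P|\le|P(z_0)|\}\subset\{|P_0|<1\},$$

since the sets on the left are uniformly bounded and $|P_0(t_0/2)|<1$. An admissible path therefore remains in $U$. To reduce $|P|$ by the fraction $\eta$, it must cross $|z|=\tau$. Theorem 1 is proved.

**7.** For Theorem 2 we introduce a density of total mass $O(n\ln n)$. We shall show that every slow cycle uses up a fixed amount of this mass.

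Let $c_1,\dots,c_{n-1}$ be the roots of $P'$, with multiplicities. For $P'(z)\neq0$ put

$$b_j=\frac1{z-c_j},\qquad H=\frac{P''}{P'}=\sum b_j,\qquad \sigma=\sum|b_j|,\qquad d=\min_j|z-c_j|,$$

$$\beta=\frac1\sigma\sum|b_j|\,b_j,\qquad W=\frac1\sigma\sum_{i,j}|b_i||b_j||b_i-b_j|=\frac1\sigma\sum_{i,j}\frac{|c_i-c_j|}{|z-c_i|^2|z-c_j|^2},$$

and $\lambda=\min(d,W^{-1/2})$, with $\lambda=d$ if $W=0$. By the triangle inequality,

$$|\beta|\le 1/d,\qquad \sum|b_j||b_j-\beta|\le W. \tag{6}$$

We have $H'+\beta H=\sum b_j(\beta-b_j)$. Also, if $y(s)=\arg P'(z+su)$ with $|u|=1$, then $y'=\sum\operatorname{Im}(ub_j)$ and

$$y''+2\operatorname{Re}(u\beta)\,y'=2\sum\operatorname{Re}\bigl(u(\beta-b_j)\bigr)\operatorname{Im}(ub_j),$$

all quantities being evaluated at $z+su$. Thus (6) gives

$$|H'|\le|H|/d+W,\qquad |y''|\le2|y'|/d+2W. \tag{7}$$

If $|w-z|\le d(z)/2$, each ratio $|w-c_j|/|z-c_j|$ lies in $[1/2,3/2]$. Consequently

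$$\tfrac1{24}W(z)\le W(w)\le24W(z),\qquad \tfrac15\lambda(z)\le\lambda(w)\le5\lambda(z). \tag{8}$$

**Lemma 1.** $\displaystyle\iint_{\mathbb C}W\,dx\,dy\le36\pi(n-1)\ln(n-1)$.

*Proof.* By symmetry, $W\le 2\sum_jW_j$, where $W_j$ collects the terms with the given $j$ and with $|z-c_i|\ge|z-c_j|$. Fix $j$, and put

$$r=|z-c_j|,\qquad \delta_i=|c_i-c_j|,\qquad F(r)=\sum_{i=1}^{n-1}\frac r{r+\delta_i}.$$

For every $i$ we have $|z-c_i|\le r+\delta_i$, so $\sigma\ge F(r)/r$. For the terms of $W_j$ we also have $r+\delta_i\le3|z-c_i|$. Hence

$$W_j\le\frac r{F(r)}\cdot\frac9{r^2}\sum_i\frac{\delta_i}{(r+\delta_i)^2}=\frac{9F'(r)}{rF(r)}.$$

Since $F(0+)\ge1$ and $F(\infty)=n-1$, the integral of $W_j$ is at most $18\pi\ln(n-1)$. ∎

**8.** Next we examine a single cycle at a point $z$ with $P(z)P'(z)\ne0$, writing $\Delta=\Delta(z)$. The algorithm commutes with complex affine changes of the variable. Under these changes $d$ and $\lambda$ scale as lengths, and $Wd^2$ is invariant.

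In what follows $\varepsilon$ is a sufficiently small absolute constant, and $\kappa=\varepsilon^2/80$. The constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. We call the cycle *fast* if $\Delta\ge\kappa|P(z)|$, and *slow* otherwise.

**Lemma 2.** *Suppose $|H|\le1/(10\rho)$ in the disc $|w-z|\le\rho$. Then $|P'(w)/P'(z)-1|\le1/8$ in this disc, and*

$$\Delta\ge\tfrac34\min\bigl(\rho|P'(z)|,\ \tfrac12|P(z)|\bigr).$$

*Proof.* The first assertion follows from $e^{1/10}-1<1/8$. Follow the gradient ray up to the distance $\min(\rho,|P(z)|/(2|P'(z)|))$. There $P(w)/P(z)$ has real part at least $7/16$ and imaginary part at most $1/16$ in modulus. So $|P|$ decreases at a rate of at least $(\cos\frac17-\frac18)|P'(z)|>\frac34|P'(z)|$. ∎

**Lemma 3.** *Let the coordinate be such that $z=0$ and $H(0)=1$. Suppose that for some real $\nu\ge1$*

$$H(w)=\frac{1+O(\varepsilon)}{1+w/\nu}\quad\text{on}\quad E=\{|w|\le2,\ \operatorname{Re}w\ge-\tfrac12\}, \tag{9}$$

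*and that the cycle is slow. Then $z'\in E$, and the ravine step is defined. Let $J$ be any initial segment of its ray on which $P'\ne0$ and $\arg P'$ stays within $0.01$ of its initial value. Then the step covers $J$, and*

$$\Delta\ge\frac1{10}\int_J|P'|\,|dw|. \tag{10}$$

*Proof.* On $E$ we have $|H|\le3$, and integrating (9) gives

$$P'(w)=P'(0)(1+w/\nu)^\nu(1+O(\varepsilon)).$$

If $|P'(0)|\ge\varepsilon|P(0)|$, Lemma 2 with $\rho=1/30$ makes the cycle fast. Hence $|P'(0)|<\varepsilon|P(0)|$, and on $E$

$$P=P(0)(1+O(\varepsilon)),\qquad P'/P=O(\varepsilon).$$

Since $P''(0)=P'(0)$, the special direction is $u=e^{-i\varphi}$, where $|\varphi|\le\pi/2$ and $2\varphi$ is an argument of $-P'(0)/P(0)$. By reflection in the real axis we may assume $\varphi\ge0$.

For $0\le s\le2$ put $\alpha(s)=-\operatorname{Arg}(1+su/\nu)$. Then $0\le\alpha\le\varphi$ and $\nu\alpha\le\nu\tan\alpha\le2\sin\varphi$. Let $\psi(s)$ be the continuous argument of $-uP'(su)/P(su)$ with $\psi(0)=\varphi$. We have

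$$\psi=\varphi-\nu\alpha+O(\varepsilon),\qquad \psi'=-\frac{\sin\varphi}{|1+su/\nu|^2}+O(\varepsilon).$$

Since $\varphi-2\sin\varphi\ge\pi/3-\sqrt3>-0.7$, we get $\psi>-1$. If $\varphi\le1$, then $\psi\le1+O(\varepsilon)$; if $\varphi>1$, then $\psi'<0$. Thus $|\psi|<\pi/2$ for $0<s\le2$. So $|P|$ decreases throughout the special step, and $z'=2u\in E$.

Write $\alpha=\alpha(2)$. At $z'$, the angle between the ravine direction $1/H$ and the direction $-P/P'$ is

$$\chi=2\varphi-(\nu+1)\alpha+O(\varepsilon).$$

The bounds on $\alpha$ give $\chi\ge\varphi-2\sin\varphi-O(\varepsilon)>-1$. For an upper bound put $c=\cos\varphi$. Then

$$|\nu+2u|^2=(\nu+1)^2+3-2\nu+4\nu c\le(\nu+1)^2(\tfrac54+c).$$

Since $\alpha\ge\sin\alpha=2\sin\varphi/|\nu+2u|$, it follows that

$$2\varphi-(\nu+1)\alpha\le2\varphi-\frac{2\sin\varphi}{\sqrt{5/4+c}}.$$

The derivative of the right side with respect to $\varphi$ is $2-(c^2+\frac52c+1)(\frac54+c)^{-3/2}$. It is positive, because $c^2+\frac52c+1\le2(\frac54+c)$. The right side is therefore at most $\pi-4/\sqrt5<1.36$, and $|\chi|\le1.4$.

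Now move along $J$ with arc length $s$. As long as $P\neq0$ and $\arg P$ has changed by at most $0.04$, the direction of motion makes an angle of at most $1.45$ with $-P/P'$. Since $\cos1.45>1/10$,

$$-\frac{d|P|}{ds}\ge\frac{|P'|}{10},\qquad \Bigl|\frac{d\arg P}{ds}\Bigr|\le-10\,\frac{d\ln|P|}{ds}.$$

If a root were reached, or $\arg P$ changed by $0.04$, we would have $\Delta\ge(1-e^{-0.004})|P(0)|$, and the cycle would be fast. So these inequalities hold on all of $J$, which gives (10). ∎

**9.** The main point is that a slow cycle descends below the whole of a disc that carries a definite mass of $W$.

**Lemma 4.** *If the cycle at $z$ is slow, there is a point $z^*$ with $P'(z^*)\neq0$ such that*

$$|P(z^*)|\le|P(z)|,\qquad W(z^*)\,d(z^*)^2\ge\varepsilon,$$

$$|P(w)-P(z)|<\Delta/2\quad\text{for}\quad|w-z^*|\le\kappa\lambda(z^*). \tag{11}$$

*Proof.* **Case 1: $Wd^2\ge\varepsilon$ at $z$.** Take $z^*=z$. Choose the coordinate so that $z=0$, $\lambda(0)=1/\varepsilon$ and $H(0)=\mu\ge0$. The disc in (11) then has radius $\varepsilon/80$.

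For $|w|\le10$ we have $1/d\le2\varepsilon$ and, by (8), $W\le24\varepsilon^2$. By (7) and Gronwall's inequality,

$$H(w)=\mu+O(\varepsilon\mu+\varepsilon^2)\qquad(|w|\le10).$$

Suppose first that $\mu\le1/\varepsilon$. Then $|H|\le2/\varepsilon$, and Lemma 2 applies with $\rho=\varepsilon/20$. As the cycle is slow, it gives $\Delta\ge\frac34\rho|P'(0)|$. For $|w|\le\rho/4$,

$$|P(w)-P(0)|\le\tfrac9{32}\rho|P'(0)|<\Delta/2.$$

Suppose next that $\mu>1/\varepsilon$. Then $H=\mu(1+O(\varepsilon))$, and

$$\ln|P'(w)/P'(0)|=\mu\,(\operatorname{Re}w+O(\varepsilon))\qquad(|w|\le10).$$

In the coordinate $\mu w$, condition (9) holds with $\nu=1/\varepsilon$. Hence $|z'|\le2\varepsilon$, and the unit vector of the ravine direction is $1+O(\varepsilon)$.

Let $J$ be the initial segment of length $5$ of the ravine ray, and let $y=\arg P'$ along it. The choice of the ravine direction means that $y'(0)=0$. By (7), $|y''|\le4\varepsilon|y'|+48\varepsilon^2$, so $y$ changes by $O(\varepsilon^2)$ on $J$. Keeping only the last fifth of $J$ in (10), we obtain $\Delta\ge\frac1{10}e^{3\mu}|P'(0)|$. For $|w|\le1$,

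$$|P(w)-P(0)|\le e^{2\mu}|P'(0)|<\Delta/2.$$

**Case 2: $Wd^2<\varepsilon$ at $z$.** At any point where this inequality holds, the term of (6) belonging to the nearest $c_j$ gives $|b_j-\beta|<\varepsilon/d$. Hence

$$|\beta|\,d=1+O(\varepsilon). \tag{12}$$

Translate the coordinate so that $z=1/\beta(z)$, and put $r=|z|=d(z)(1+O(\varepsilon))$. Then (6) gives

$$\sum_j\frac{r|c_j|}{|z-c_j|^2}\le Wr^2\le2\varepsilon,\qquad\text{whence}\qquad \sum_j\min\Bigl(\frac{|c_j|}r,\frac r{|c_j|}\Bigr)\le8\varepsilon. \tag{13}$$

Call $c_j$ *inner* if $|c_j|<r$, and *outer* otherwise. Let $\nu$ be the number of inner points. By (13), the point $c_j$ nearest to $z$ is inner, so $\nu\ge1$. Put

$$B=\sum_{\text{outer}}|c_j|^{-1},\qquad R=100\varepsilon/B,$$

with $R=\infty$ if $B=0$. By (13), $R\ge12r$.

In the annulus $r/3\le|w|\le100R$, both $\sum_{\text{inner}}|c_j/w|$ and $\sum_{\text{outer}}|w/c_j|$ are $O(\varepsilon)$. Factoring $P'$, we obtain there

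$$wH(w)=\nu+O(\varepsilon),\qquad P'(w)=\gamma w^\nu(1+O(\varepsilon)), \tag{14}$$

with a constant $\gamma\ne0$.

In the coordinate $\xi=H(z)(w-z)$ we have $w/z=1+\xi/\nu+O(\varepsilon)$ for $\xi\in E$. So (14) implies (9), and Lemma 3 gives $r/3\le|z'|\le4r$. By (14), the ravine direction differs from the direction of $z'$ by an angle $O(\varepsilon/\nu)$. Along the ravine ray, therefore, $|w|$ increases and $\nu\arg w$ changes by $O(\varepsilon)$. Thus $\arg P'$ changes by $O(\varepsilon)$ as long as $|w|\le100R$, and (10) applies.

If $R=\infty$, the right side of (10) can be made arbitrarily large, which is impossible. So $R$ is finite, and the ravine step reaches $|w|=100R$. Its part in $50R\le|w|\le100R$ gives

$$\Delta\ge\tfrac1{10}\cdot50R\cdot\tfrac12|\gamma|(50R)^\nu\ge62R|\gamma|(2R)^\nu.$$

By (14) and the maximum principle, $|P'|\le2|\gamma|(2R)^\nu$ in the disc $|w|\le2R$. In that disc, therefore,

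$$|P(w)-P(z)|\le6R|\gamma|(2R)^\nu<\Delta/2.$$

Let $z^*$ be the point of the ravine step with $|z^*|=R$. Then $|P(z^*)|\le|P(z)|$ and $d(z^*)=R(1+O(\varepsilon))$, so (11) holds.

It remains to exclude $Wd^2<\varepsilon$ at $z^*$. In that event (12) would give $|\beta(z^*)|=(1+O(\varepsilon))/R$. For the outer points, $|b_j(z^*)|=(1+O(\varepsilon))/|c_j|=O(\varepsilon/R)$. Their terms in (6) would then yield

$$W(z^*)\,d(z^*)^2\ge(1-O(\varepsilon))RB>\varepsilon,$$

a contradiction. ∎

We can now prove Theorem 2. Let the cycles at $z_i$ and $z_j$, $i<j$, be slow. Let $z_i^*,z_j^*$ be the points given by Lemma 4, and $\lambda_i,\lambda_j$ the values of $\lambda$ at them. Then

$$|P(z_j^*)|\le|P(z_j)|\le|P(z_i)|-\Delta(z_i)/2,$$

so (11) forces $|z_j^*-z_i^*|>\kappa\lambda_i$.

It follows that the discs $|w-z_i^*|\le\kappa\lambda_i/20$ are pairwise disjoint. Indeed, if two of them met, their centers would be at most $\kappa\max(\lambda_i,\lambda_j)/10$ apart. By (8), this distance would be at most $\kappa\lambda_i/2$.

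At each center $W\lambda^2=\min(Wd^2,1)\ge\varepsilon$. By (8), the integral of $W$ over each disc is at least $\pi\kappa^2\varepsilon/9600$. Lemma 1 now bounds the number of slow cycles by an absolute multiple of $n\ln n$.

At most $n-1$ further cycles start at roots of $P'$. All other cycles are fast, and multiply $|P|$ by at most $q=1-\kappa/2$. This proves (2). Finally, the path after $z_k$ stays in one component of $\{|P|\le|P(z_k)|\}$, and these components shrink to roots. Theorem 2 is proved.

**10.** We conclude by showing that the linear delay depends on the strictness of condition 1°.

Let $P(z_0)\ne0$ and $0<\delta\le1$. Let $\Omega$ be the component of $\{|P|<(1+\delta)|P(z_0)|\}$ containing $z_0$. By the maximum principle it is simply connected. Let $g$ map the unit disc conformally onto $\Omega$, with $g(0)=z_0$.

The function $P\circ g/((1+\delta)|P(z_0)|)$ is a proper holomorphic map of the disc to itself, hence a Blaschke product with at most $n$ zeros. The product of their moduli is $(1+\delta)^{-1}$. So one zero $a$ satisfies

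$$|a|\le(1+\delta)^{-1/n}\le1-\frac\delta{2n},\qquad \operatorname{artanh}|a|\le\tfrac12\ln\frac{4n}\delta .$$

Divide $[0,a]$ into at most $1+2\ln(4n/\delta)$ parts of length at most $1/4$ in the metric $|dw|/(1-|w|^2)$. A univalent function in the unit disc maps $|w|<2-\sqrt3$ onto a convex domain $^{(11)}$, and $\tanh\frac14<2-\sqrt3$. Applying this to $g$ composed with automorphisms of the disc, we see that the images of consecutive division points are joined by segments lying in $\Omega$. We have proved

**Theorem 3.** *Let $\deg P=n$, $P(z_0)\neq0$ and $0<\delta\le1$. Then $z_0$ can be joined to a root of $P$ by a polygonal line with at most $1+2\ln(4n/\delta)$ links, on which $|P|<(1+\delta)|P(z_0)|$.*

## REFERENCES

1. I. M. Glazman, Relaxation on surfaces with saddle points, DAN (1965).
2. V. V. Voevodin, *Journal of Computational Mathematics and Mathematical Physics*, **2**, No. 2, 187 (1962), as cited in $^{(1)}$.
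3. B. Kalantari, The robust Newton method for polynomials and its polynomiography, arXiv:2003.00372.
4. M.-H. Kim, M. Martens, S. Sutherland, *Nonlinearity*, **31**, 414 (2018).
5. M. Kneser, *Math. Z.*, **177**, 285 (1981).
6. B. Beauzamy, *J. Inequal. Appl.*, **4**, 83 (1999).
7. D. Roy, On the paths of steepest descent for the norm of a one variable complex polynomial, arXiv:2010.01583.
8. V. S. Pendyala, Shortest paths in polynomial lemniscate sublevel sets and a problem of Erdős, arXiv:2606.19178.
9. F. Jarre, *Optim. Methods Softw.*, **28**, 478 (2013).
10. M. Burr, F. Krahmer, C. Yap, Integral analysis of evaluation-based root isolation, preprint (2008).
11. P. L. Duren, *Univalent Functions*, Springer, 1983, Ch. 2.
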